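# Near-Optimal Policies for Observing Many Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharing $m$ sensors among $n$ Gaussian time series, each tracked by a Kalman filter, is a standard restless bandit problem. Its Whittle index is known to exist for scalar series that are not unstable, but this gives no performance guarantee. We prove that, for long-run average costs, Whittle's relaxation is exact to within one sensor. Whatever a policy achieves with $m$ observations per step *on average* is achieved, for every series at once, by a periodic schedule that *never* makes more than $m+1$. This holds for any number of non-identical scalar series, stable or unstable, and the extra sensor cannot be dropped.

With no extra sensor, we give a polynomial-time approximation scheme, for every $m$, for the weighted prediction variance of series that are not unstable. We also prove that mechanical words maximise the information rate of an explicit class of vector series in every dimension, so that one extra sensor suffices for these too.

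## 1 Introduction

Dance and Silander (2019) determined when to observe a single scalar time series, and showed that the problem of tracking many such series has a Whittle index. They left open how well policies perform on that problem. We address three questions about it. How much is lost by having to respect the sensor constraint at every time (Theorem 1)? Can the optimal cost be approached efficiently (Theorem 2)? What survives for vector series (Theorem 3)?

We give the model, state each result alongside earlier work, and then outline the proofs.

### 1.1 Time-Series Model

There are $n$ independent series, called *arms*. Each follows $X_t=AX_{t-1}+W_t$ with $A\ne0$, scaled so that the independent Gaussian noises $W_t$ have unit variance. At time $t\ge1$, action $a_t\in\{0,1\}$ yields a measurement of $X_t$ whose Gaussian error has precision $b_{a_t}$, where $0\le b_0<b_1<\infty$. We say the arm is *observed* if $a_t=1$. Starting from $v_0>0$, the prediction and posterior variances are

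$$p_t=A^2v_{t-1}+1,\qquad v_t=\phi_{a_t}(v_{t-1}):=\frac{p_t}{1+b_{a_t}p_t}.$$

All parameters may depend on the arm $i$. As variances depend only on actions, we regard a *policy* as any random array $(a_{i,t})$, and call a deterministic array a *schedule*.

A cost function is *admissible* if

$$C(v)=C_0(v)+c_1\log v-c_2/v,$$

where $c_1,c_2\ge0$ and $C_0$ is non-decreasing, convex and differentiable on $[0,\infty)$. This covers variance, entropy and negative precision. The costs of a policy $\pi$ are

$$J_i(\pi):=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,C_i(v_{i,t}),\qquad J(\pi):=\sum_iJ_i(\pi).$$

For an integer $m\ge1$, let $\mathrm{OPT}(m)$ be the infimum of $J$ subject to $\sum_ia_{i,t}\le m$ at every time. The relaxation of Whittle (1988) has value $\mathrm{REL}(m)$, the infimum subject only to

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i\mathbb E\,a_{i,t}\le m.\tag{1}$$

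The *mechanical word* of rate $\rho\in[0,1]$ and intercept $\theta$ has letters

$$a_t=\lfloor\rho t+\theta\rfloor-\lfloor\rho(t-1)+\theta\rfloor .$$

A *mechanical schedule* gives each arm such a word with rational rate, so it is periodic. Running times count arithmetic operations, comparisons, integer parts, square roots and evaluations of the $C_i$.

### 1.2 One Extra Sensor

The relaxation separates over the arms, so it is easy to solve. However, its solution observes different arms with unrelated periods, and many observations may fall due together. Our first result is that one more sensor removes all these conflicts.

**Theorem 1.**

1. *Suppose $\pi$ satisfies (1). Then there is a mechanical schedule $\sigma$, with at most $m+1$ observations at each time, such that $J_i(\sigma)\le J_i(\pi)$ for every arm and every admissible cost.*
2. *Given admissible costs, a mechanical schedule with at most $m+1$ observations at each time and cost at most $\mathrm{REL}(m)$ can be found in time polynomial in $n$. In particular,*
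$$\mathrm{OPT}(m+1)\le\mathrm{REL}(m)\le\mathrm{OPT}(m).$$

The schedule in Claim 1 does not depend on the costs. For instance, the choice $C(v)=\max(v-V,0)^2$ shows that its limiting orbits respect every variance ceiling $V$ that $\pi$ respects.

The classical guarantees for Whittle's index policy are asymptotic and assume a global attractor (Weber and Weiss, 1990; Verloop, 2016). For non-identical finite-state arms, Zhang, Hong and Wang (2025) bound the total gap to the relaxation by $O(\sqrt n)$, under a mixing assumption that periodic orbits violate. For Kalman filters, Le Ny, Feron and Dahleh (2011) approach a relaxed bound in continuous time by switching arbitrarily fast, which is impossible in discrete time. Niño-Mora (2026) studies the average-cost index of a single Kalman arm. Altman, Gaujal and Hordijk (2000) obtain optimal routing policies when the desired mechanical words fit together exactly, which happens only for special rates.

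### 1.3 Approximation without an Extra Sensor

Our second result keeps the number of sensors fixed and takes the weighted prediction variance as the cost.

**Theorem 2.** *Suppose $|A_i|\le1$ and $C_i(v)=w_i(A_i^2v+1)$ with $w_i>0$.*

1. *For $m\ge2$, an $m$-sensor schedule of cost at most $(1+2/m)\,\mathrm{REL}(m)$ can be found in time polynomial in $n$.*
2. *For every $m\ge1$, some instance has $\mathrm{OPT}(m)\ge\bigl(1+\frac1{864m}\bigr)\mathrm{REL}(m)$.*
3. *For every fixed $\varepsilon>0$, an $m$-sensor schedule of cost at most $(1+\varepsilon)\,\mathrm{OPT}(m)$ can be found in time polynomial in $n$, uniformly in $m\ge1$ and in all parameters of the arms.*

Claim 2 shows that the extra sensor in Theorem 1 is necessary, and that the order $1/m$ in Claim 1 is best possible.

Related guarantees are known when a visit *resets* an arm. For costs linear in the time since the last visit, Bar-Noy et al. (2002) give a $9/8$-approximation, and Kenyon, Schabanel and Young (2000) give an approximation scheme for a bounded number of channels. For deadlines between visits, Bar-Noy and Ladner (2003) use $O(\log m)$ extra channels, and Kleinberg and Mishra (2026) give a one-channel approximation scheme. From this literature we take the idea of treating frequent and rare arms separately. A noisy observation resets nothing, so here the order of the gaps matters and an arm's memory may be arbitrarily long.

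### 1.4 Vector Time Series

Now let $X_t=AX_{t-1}+W_t$ lie in $\mathbb R^d$, with Gaussian $X_0$ and noise covariance $\Sigma_X\succ0$. Action 1 measures $X_t$ with error covariance $\Sigma_Y\succ0$, and action 0 measures nothing. For a fixed action sequence $a$, let $I_T(a)$ be the mutual information between $X_0,\dots,X_T$ and the measurements up to time $T$. The *information rate* of a policy is $\liminf_T\mathbb E\,I_T(a)/T$.

**Condition V.** *Every eigenvalue of $\Sigma_Y\Sigma_X^{-1}$ is within distance one of every eigenvalue of $\Sigma_YA^\top\Sigma_X^{-1}A$.*

The matrices need not commute. The condition holds if $\Sigma_Y\preceq\Sigma_X$ and $A\Sigma_YA^\top\preceq\Sigma_X$, since all these eigenvalues then lie in $[0,1]$. So it covers every $A$ once the sensor is accurate enough.

**Theorem 3.** *Suppose each arm satisfies Condition V.*

1. *For rational $\rho\in(0,1]$, mechanical words of rate $\rho$ maximise an arm's information rate among all policies with $\limsup_T\frac1T\sum_{t\le T}\mathbb E\,a_t\le\rho$.*
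2. *For every policy satisfying (1), some mechanical schedule with at most $m+1$ observations at each time gives every arm at least the same information rate.*

### 1.5 Intuitive Guide to the Paper

A mechanical word is the best way to spend a given observation rate on one arm. The difficulty is to fit many such words together.

Dealing the ones of a mechanical word alternately to two recipients produces two mechanical words of half the rate. We call this device a *splitter*, and we connect splitters into a network that may contain cycles. A network serving all the arms exists if the number of splitters above each rate satisfies a linear inequality involving the doubling map. We solve the corresponding equation over the reals and round the solution once. The rounding error is less than two, so by integrality it costs only one sensor.

For large $m$, one sensor is a small fraction of the total. For small $m$, we show that the frequently observed arms can be given a short period. Such arms either forget quickly or respond only to their average observation rate. The remaining arms share the unused slots through a splitter network.

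### 1.6 Structure of the Paper

Section 2 treats a single arm. Section 3 packs mechanical words and proves Theorem 1. Sections 4 and 5 prove Claims 1 and 3 of Theorem 2, and Section 6 proves Theorem 3. Section 7 lists open questions, and Appendix A proves Claim 2 of Theorem 2.

## 2 Optimality of Mechanical Words for a Single Time Series

We use one substantial result without proof.

**Theorem 4** (Dance and Silander, 2019). *Suppose $0<|A|\le1$ and $\rho\in(0,1)$ is rational. There are a state $z>0$ and a mechanical word $a^*$ of rate $\rho$, whose orbit from $v_0=z$ is periodic, with the following property. For every admissible $C$ and $\beta\in(0,1)$, there is a price $\nu\in\mathbb R$ such that $a^*$ minimises $\sum_{t\ge1}\beta^t(C(v_t)+\nu a_t)$ over all action sequences from $v_0=z$.*

In the March 2017 arXiv version, $z=y_{10p}$ and $a^*=(10p)^\omega$, where $0p1$ is the Christoffel word of rate $\rho$, and $\beta\nu$ is the index of $z$. Section 3.3 there identifies $a^*$ as the itinerary of the $z$-threshold policy. Its optimality is Claim 1 of the verification theorem in Section 2, whose hypotheses are checked in Sections 4–8. Admissible costs satisfy Condition C of that paper.

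Write $\langle x\rangle_\beta:=(1-\beta)\sum_{t\ge1}\beta^{t-1}\mathbb E\,x_t$. For sequences that are bounded below, the standard Abelian inequality is

$$\limsup_{\beta\uparrow1}\langle x\rangle_\beta\le\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,x_t.\tag{2}$$

**Proposition 5.** *Consider any scalar arm, an admissible cost and a rational $\rho\in(0,1]$.*

1. *All mechanical words of rate $\rho$ have the same average cost $f(\rho)$, from every initial state.*
2. *Suppose $\beta_k\uparrow1$ and a policy has $\langle a\rangle_{\beta_k}\to\alpha$, where $\alpha<\rho$ or $\rho=1$. Then its average cost is at least $f(\rho)$. In particular, $f$ is non-increasing.*

**Proof.** We first reduce to $|A|\le1$. If $|A|>1$, put $r:=1/|A|$ and define a new state $x$ by

$$\frac1x=\frac{r^2}v+1-r^2,\qquad\text{that is,}\qquad v=\frac{r^2x}{1-(1-r^2)x}.$$

Substitution gives

$$\frac1{x_t}=r^2b_{a_t}+\frac1{r^2x_{t-1}+1}.$$

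So $x$ is the variance of an arm with multiplier $r$ and precisions $r^2b_0,r^2b_1$, restricted to the invariant interval $0<x<1/(1-r^2)$. On that interval, $v$ is an increasing convex function of $x$, and

$$\log v=\log x+\log\frac{r^2}{1-(1-r^2)x},\qquad-\frac1v=-\frac1{r^2x}+\frac{1-r^2}{r^2}.$$

Hence the cost keeps its admissible form, except that its convex part is defined only on $[0,1/(1-r^2))$. We work with this new arm and rename its state $v$.

*Claim 1.* Now $0<\phi_a'\le(1+b_a)^{-2}$. So both maps are non-expansive and $\phi_1$ is a strict contraction. Mechanical words of rate $\rho$ are shifts of one periodic word, which contains a 1. Hence their orbits all converge to shifts of one periodic orbit. For a transformed arm, that orbit lies strictly below $1/(1-r^2)$, since $v_t\le r^2v_{t-1}+1$ with strict inequality at each observation. The claim follows by continuity of the cost.

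*Claim 2.* Always observing minimises every $v_t$, which settles $\rho=1$. Let $\rho<1$.

To the right of the largest point of the periodic orbit, replace the convex part of $C$ by its tangent. The new cost $\hat C$ is admissible, is at most $C$, and equals $C$ on that orbit. It has a Lipschitz constant $\kappa$ on $[\phi_1(0),\infty)$, which contains every $v_t$ with $t\ge1$.

Apply Theorem 4 to $\hat C$ and $\beta_k$, obtaining a price $\nu_k$. We have $\nu_k\ge0$, since otherwise always observing would be strictly better than $a^*$.

Fix $\epsilon>0$ and choose $\ell$ with $|\phi_1^\ell(z)-\phi_1^\ell(v_0)|\le\epsilon$. Replace the policy's first $\ell$ actions by ones and start from $z$, giving actions $a'$ and states $v'$. As the maps are increasing and non-expansive, $v'_t\le v_t+\epsilon$ for all $t\ge\ell$. Theorem 4 gives

$$\langle\hat C(v')\rangle_{\beta_k}\ge\langle\hat C(v^*)\rangle_{\beta_k}+\nu_k\bigl(\langle a^*\rangle_{\beta_k}-\langle a'\rangle_{\beta_k}\bigr),$$

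where $v^*$ is the orbit of $a^*$. The first term on the right tends to $f(\rho)$, and the bracket tends to $\rho-\alpha>0$. Therefore $\liminf_k\langle C(v)\rangle_{\beta_k}\ge f(\rho)-\kappa\epsilon$. Let $\epsilon\to0$ and apply (2). ∎

## 3 Packing Mechanical Words

Let $L$ be the least positive integer with $2^{L+1}>n(nL+1)$. Put $N:=2^L=O(n^2\log 2n)$ and $\mathcal G:=\{1/N,2/N,\dots,1\}$.

**Proposition 6.** *Let $m\ge0$ be an integer. Suppose at most $n$ rates $\alpha_i\in\mathcal G$ satisfy $\sum_i\alpha_i\le m+n/N$. Then there are mechanical words with rational rates $\rho_i\in[\alpha_i,1]$ whose letters sum to at most $m+1$ at every time. They can be found in time polynomial in $n$.*

Serving two tasks alternately is a standard step in pinwheel scheduling (see Kawamura, 2024). Cycles of the doubling map underlie Fraenkel's partitions of the integers and the exact multiple coverings of Graham and O'Bryant (2005). We combine these ideas with a rounding argument that handles arbitrary rates.

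### 3.1 Counting Splitters

For $\alpha\in(0,1]$, write $2\alpha=e(\alpha)+d(\alpha)$ with $e(\alpha)\in\{0,1\}$ and $d(\alpha)\in(0,1]$. On $[0,1)$, define

$$\chi_\alpha(x):=\mathbf 1_{x<\alpha},\qquad (Pg)(x):=\tfrac12g\bigl(\tfrac x2\bigr)+\tfrac12g\bigl(\tfrac{1+x}2\bigr).$$

The operator $P$ preserves constants, integrals and non-negativity. Checking the cases $\alpha\le\frac12$ and $\alpha>\frac12$ gives

$$2P\chi_\alpha=e(\alpha)+\chi_{d(\alpha)}.\tag{3}$$

**Lemma 7.** *Under the hypotheses of Proposition 6, there are $\gamma_1,\dots,\gamma_k\in(0,1)$ with $0\le k\le n$ such that $s:=m+1-\sum_je(\gamma_j)$ is non-negative and*

$$s+2\sum_j\chi_{\gamma_j}\ \ge\ \sum_i\chi_{\alpha_i}+\sum_j\chi_{d(\gamma_j)}\qquad\text{on }[0,1).\tag{4}$$

**Proof.** Let

$$G:=\sum_i\chi_{\alpha_i},\qquad Y:=\frac12\sum_{l=0}^{L-1}P^lG.$$

By (3), $P^lG$ is a constant plus $2^{-l}\sum_i\chi_{d^l(\alpha_i)}$. So $Y$ is a non-increasing, right-continuous step function with at most $nL+1$ values, and its total decrease is less than $n$.

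Each $\alpha_i$ is a multiple of $2^{-L}$, so $d^L(\alpha_i)=1$. Thus $P^LG$ is constant, and equals $\int G=\sum_i\alpha_i$. Telescoping gives

$$2Y-2PY=G-\sum_i\alpha_i\ge G-m-\frac nN.$$

Modulo one, the values of $Y$ leave a gap of length at least $1/(nL+1)$. So for some constant $c$, the fractional part $E$ of $Y+c$ satisfies $0\le E\le1-1/(nL+1)$ everywhere. Put $Z:=\lfloor Y+c\rfloor$, adding an integer to $c$ so that $\min Z=0$. Then

$$2Z-2PZ=2Y-2PY-2E+2PE\ \ge\ G-m-2+\frac2{nL+1}-\frac nN\ >\ G-m-2,$$

by the choice of $L$. Both $2Z-2PZ$ and $G$ take integer values. Therefore

$$m+1+2Z\ge G+2PZ.$$

Finally, $Z=\sum_{j=1}^k\chi_{\gamma_j}$ for some $k\le n$ and $\gamma_j\in(0,1)$. Applying (3) gives (4), and letting $x\uparrow1$ in (4) gives $s\ge0$. ∎

### 3.2 Connecting Splitters

**Proof of Proposition 6.** Form two lists.

- The *supplies* are $s$ items of nominal rate 1, and two items of nominal rate $\gamma_j$ for each splitter $j$.
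- The *demands* are one item of rate $\alpha_i$ for each arm $i$, and one of rate $d(\gamma_j)$ for each splitter $j$.

By (4), above every level there are at least as many supplies as demands. So sorting both lists in decreasing order matches each demand to its own supply of at least the same nominal rate.

We attach an affine function of time to each supply. Those of nominal rate 1 get the function $t$. The two supplies of splitter $j$ get $z_j(t)$ and $z_j(t)+\frac12$, where

$$z_j(t)=\tfrac12\bigl(e(\gamma_j)\,t+u_j(t)\bigr)\tag{5}$$

and $u_j$ is the function of the supply matched to the demand of splitter $j$.

These definitions may be circular. However, (5) is a rational linear system for the slopes and intercepts of the $z_j$, and its right-hand side contracts the maximum norm by a factor $\frac12$. So it has a unique solution, which is rational. On slopes, the right-hand side maps the box $\prod_j[\gamma_j,1]$ into itself, because $u_j$ then has slope in $[d(\gamma_j),1]$. Hence the slope of every supply lies between its nominal rate and 1.

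For integer $t$, the identity $\lfloor z\rfloor+\lfloor z+\frac12\rfloor=\lfloor2z\rfloor$ gives

$$\lfloor z_j(t)\rfloor+\lfloor z_j(t)+\tfrac12\rfloor=e(\gamma_j)\,t+\lfloor u_j(t)\rfloor .$$

Sum over $j$, add the $s$ supplies of nominal rate 1, and cancel the supplies matched to splitters. The remaining supplies $u$ satisfy

$$\sum_u\lfloor u(t)\rfloor=(m+1)\,t.$$

So their mechanical words $\lfloor u(t)\rfloor-\lfloor u(t-1)\rfloor$ sum to exactly $m+1$ at every time. Give each arm the word of its supply and discard the others.

The construction sorts $O(nL)$ numbers and solves two linear systems of size at most $n$. ∎

### 3.3 Proof of Theorem 1

*Claim 1.* Choose $\beta_k\uparrow1$ such that $\langle a_i\rangle_{\beta_k}$ converges for each arm, with limit $\alpha_i^0$. By (1) and (2), $\sum_i\alpha_i^0\le m$.

Let $\alpha_i$ be the least element of $\mathcal G$ strictly above $\alpha_i^0$, or 1 if $\alpha_i^0=1$. Then $\sum_i\alpha_i\le m+n/N$. So Proposition 6 gives a schedule $\sigma$ with rates $\rho_i\ge\alpha_i$. For any admissible costs, Proposition 5 gives

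$$J_i(\sigma)=f_i(\rho_i)\le f_i(\alpha_i)\le J_i(\pi).\tag{6}$$

*Claim 2.* For $\alpha\in\mathcal G$, the value $f_i(\alpha)$ takes $O(N)$ operations, as the periodic orbit starts at the positive fixed point of a Möbius transformation. Dynamic programming over the integer budget then minimises $\sum_if_i(\alpha_i)$ subject to $\alpha_i\in\mathcal G$ and $\sum_iN\alpha_i\le mN+n$. By (6), the minimum is at most $\mathrm{REL}(m)$. Apply Proposition 6 to a minimiser. ∎

## 4 Sensitivity of the Prediction Variance

In Sections 4 and 5 we assume the hypotheses of Theorem 2. An arm's cost is then its weight times the average of $p_t$, where

$$p_{t+1}=\psi_{a_t}(p_t),\qquad\psi_a(p):=1+\frac{A^2p}{1+b_ap}.$$

These maps are increasing, concave and non-expansive. They satisfy $\psi_1(p)\le\psi_0(p)\le p+1$ and

$$\psi_a(\lambda p)-1\le\lambda\,(\psi_a(p)-1)\qquad\text{for }\lambda\ge1.\tag{7}$$

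We take unit weight when discussing a single arm. An *idle* step is one in which no arm is observed.

**Lemma 8 (Slowing down).** *Insert an idle step before every $K$th step of a policy, with an independent uniformly random offset. This multiplies all observation frequencies by $K/(K+1)$, and multiplies each arm's cost by at most $1+2/(K+1)$.*

**Proof.** Let $e_t$ indicate an insertion before step $t$. Define

$$q_1:=p_1+e_1,\qquad q_{t+1}:=\psi_{a_t}(q_t)+e_{t+1}.$$

By induction, $q_t$ bounds the new variance at step $t$ and at any step inserted just before it.

Each $q_t$ is an increasing concave function of $(e_1,e_2,\dots)$. If all $e_t$ equal a constant $c\ge0$, then (7) gives $q_t\le(1+c)p_t$. So $q_t\le2p_t$ always, and Jensen's inequality bounds the mean of $q_t$ over offsets by $(1+1/K)p_t$.

Hence the mean of $(1+e_t)q_t$ is at most $(1+3/K)p_t$. Time is stretched by $1+1/K$, and the ratio of these two factors is $1+2/(K+1)$. ∎

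**Proof of Claim 1 of Theorem 2.** Taking $K=m-1$ gives $\mathrm{REL}(m-1)\le(1+2/m)\,\mathrm{REL}(m)$. Apply Theorem 1 with budget $m-1$. ∎

**Lemma 9 (Bounded gaps).** *If an arm is observed at least once in every $G$ consecutive steps, its cost is at most $f(1/G)$.*

**Proof.** The periodic orbit of rate $1/G$ is $p^*,\psi_0(p^*),\dots,\psi_0^{G-1}(p^*)$, where $\psi_1(\psi_0^{G-1}(p^*))=p^*$. The iterates $\psi_0^j(p^*)$ are monotone in $j$, and $\psi_0^G(p^*)\ge p^*$, so they are non-decreasing.

Hence a gap of length at most $G$ that starts at or below $p^*$ has mean cost at most $f(1/G)$, and the next gap also starts at or below $p^*$. The initial state does not affect the average, as $\psi_1$ is a strict contraction. ∎

**Lemma 10 (Forgetting).** *Suppose two orbits follow the same actions, with $1\le p_1\le D$ and $p_1'\ge1$. Then for $0<\delta\le1$ and every $T$,*

$$\sum_{t\le T}p_t\le(1+\delta)\sum_{t\le T}p'_t+2D^3/\delta^2 .$$

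**Proof.** Put $u_t:=\max(p_t/p_t'-1,0)$. Non-expansiveness gives $u_tp'_t\le D$, and (7) gives $u_t\le u_{t-1}(1-1/p'_t)$.

If $t\ge2$ and $u_t>\delta$, then $p_t'<D/\delta$, so $u_{t-1}-u_t>\delta^2/D$. As $u_1\le D$, at most $1+D^2/\delta^2$ times have $u_t>\delta$. Each contributes an excess of at most $D$. ∎

## 5 The Approximation Scheme

Let $\varepsilon\le1$. Claim 1 of Theorem 2 covers $m\ge2/\varepsilon$, so assume $m<2/\varepsilon$. Fix a multiple $K$ of 6 with $K\ge14/\varepsilon$, and put $\delta:=1/K$.

### 5.1 Periodic Schedules

**Lemma 11.** *Some periodic $m$-sensor schedule observes every arm and costs at most $(1+4\delta)\,\mathrm{OPT}(m)$.*

**Proof.** For all large $T$, some realisation of a nearly optimal policy costs at most $(1+2\delta)\,\mathrm{OPT}(m)\,T$ over its first $T$ steps. Variances grow by at most one per step, so this bound forces the final variances to be $O(\sqrt T)$.

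Append $n$ steps that observe each arm once, and repeat periodically. Each later period starts with variances at most $n+\max_i1/b_{i,1}$. By Lemma 10 and non-expansiveness, a period costs at most

$$(1+\delta)(1+2\delta)\,\mathrm{OPT}(m)\,T+O(\sqrt T).$$

Take $T$ large. ∎

The period in Lemma 11 depends on the arms. For frequently observed arms, we can remove that dependence.

**Lemma 12.** *For each $\eta\in(0,1)$ there is a number $T_0(\eta)\ge1/\eta$, depending only on $\eta,\delta,m$, with the following property. Suppose a periodic $m$-sensor schedule observes each arm in some set with frequency $\alpha_i\ge\eta$. Then these arms have an $m$-sensor schedule with an even period $T_1\in[4,T_0(\eta)]$ such that*

1. *their total cost is multiplied by at most $1+3\delta$, and*
2. *their total frequency grows by at most $\delta/4$.*

**Proof.** There are at most $k:=\lfloor m/\eta\rfloor$ such arms. Let $\bar p_i\ge1$ be the mean of arm $i$'s periodic orbit. Fix $D\ge1$, to be chosen at the end, and call an arm *strong* if $1/b_1\le D$.

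*Construction.* Form a piece by taking $B$ consecutive steps of the schedule from a uniformly random position, and appending $k$ steps in which each arm is observed once. Concatenate $H$ independent pieces and repeat, with period $T_1:=H(B+k)$.

*Strong arms.* In the periodic regime, a strong arm starts every piece with variance at most $D':=D+k$. Compare it with its original periodic orbit. By Lemma 10 and non-expansiveness, its expected cost in one piece is at most

$$(1+\delta)B\bar p_i+2D'^3/\delta^2+k(\bar p_i+D'+k).$$

This is at most $(1+2\delta)B\bar p_i$ once $B$ is large in terms of $D,k,\delta$. By Markov's inequality, with probability at least $\delta/2$, the total weighted cost of the strong arms is multiplied by at most $1+3\delta$.

*Frequencies.* The new frequency $\alpha_i'$ is an average of $H$ independent variables in $[0,1]$, each with mean within $k/B$ of $\alpha_i$. For large $B$ and large even $H$, Chebyshev's inequality shows that

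$$|\alpha_i'-\alpha_i|\le\frac{\delta\eta}{4m}\qquad\text{for all }i\tag{8}$$

with probability greater than $1-\delta/2$. Fix an outcome in both events. Summing (8) gives the second conclusion. The period $T_1=T_1(D)$ depends only on $D,\eta,\delta,m$.

*Weak arms.* Call an arm *weak* if $1/b_1\ge T_1^2/(\eta\delta^2)$. Its precision $y_t:=1/v_t$ satisfies

$$y_t=y_{t-1}-\ell(y_{t-1})+b_{a_t},\qquad\ell(y):=y-\frac y{A^2+y}.$$

Periodic orbits have $y\ge1-A^2$. On that range, $\ell$ is increasing and convex, with $0\le\ell(y)\le y^2$. Define $\bar y(\alpha)$ in that range by

$$\ell(\bar y(\alpha))=(1-\alpha)b_0+\alpha b_1.$$

On a periodic orbit with frequency $\alpha$, the mean of $\ell(y_t)$ equals $\ell(\bar y(\alpha))$. By Jensen's inequality, the mean of $y_t$ is at most $\bar y(\alpha)$. A second application gives

$$\bar p_i\ge1+A^2/\bar y(\alpha_i).$$

On the new orbit, the same identity gives

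$$\max_ty_t\ge\bar y(\alpha_i')\ge(1-\delta)\bar y(\alpha_i),$$

where the last step uses (8) and the fact that $\bar y$ is non-negative, increasing and concave. A step raises $y$ by at most $b_1$, so $\min_ty_t\ge\max_ty_t-T_1b_1$. Also $\bar y(\alpha_i)\ge\sqrt{\eta b_1}$, so a weak arm has $T_1b_1\le\delta\,\bar y(\alpha_i)$.

Thus $y_t\ge(1-2\delta)\bar y(\alpha_i)$ throughout. The arm's cost is multiplied by at most $1/(1-2\delta)\le1+3\delta$.

*Choice of $D$.* Put $D_0:=1$ and $D_{j+1}:=D_j+T_1(D_j)^2/(\eta\delta^2)$. One of the $k+1$ intervals $(D_j,D_{j+1}]$ with $0\le j\le k$ contains no arm's value of $1/b_1$. With $D=D_j$, every arm is strong or weak. Take $T_0(\eta)$ to be the largest of $1/\eta$ and $T_1(D_0),\dots,T_1(D_k)$. ∎

### 5.2 The Algorithm

A *frame* is a periodic $m$-sensor schedule whose period is divided into *blocks* of a common length $T$. Let $M$ be the least number of unused sensor slots in a block. An arm is *free* if the frame never observes it.

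A frame with free arms and $M\ge1$ is completed as follows. Give each free arm a rate $\gamma_i\in\mathcal G$, subject to

$$\sum_{i\text{ free}}\gamma_i\le M-1+n/N.\tag{9}$$

Apply Proposition 6 with blocks playing the role of time steps. At most $M$ free arms are selected in each block, and we put them in its unused slots.

Arm $i$ is selected at least once in every $\lceil1/\gamma_i\rceil$ blocks. So its gaps are at most

$$G_i:=T(\lceil1/\gamma_i\rceil+1).$$

By Lemma 9, the completed schedule costs at most

$$\sum_{i\text{ not free}}J_i(\text{frame})+\sum_{i\text{ free}}f_i(1/G_i).\tag{10}$$

The algorithm enumerates all frames of period at most a constant $\Lambda(\varepsilon)$, specified below. For each, it minimises (10) subject to (9) by dynamic programming. It returns the best frame together with the rates and intercepts of the free arms.

There are at most $\Lambda^2(n+1)^{m\Lambda}$ frames, and $G_i\le\Lambda(N+1)$. So the running time is polynomial in $n$.

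### 5.3 Proof of Claim 3 of Theorem 2

We exhibit a frame of bounded period for which (10) is small. Take the schedule of Lemma 11, with frequencies $\alpha_i>0$ and costs $J_i$. Define the decreasing sequence

$$\eta_0:=\frac1{2K},\qquad\eta_{j+1}:=\frac{\delta}{(K+1)\,T_0(\eta_j)}.$$

As $\sum_i\alpha_i\le m$, there is a $j<4m(K+1)$ such that the arms with $\alpha_i\in[\eta_{j+1},\eta_j)$ have total frequency at most $1/(4(K+1))$. Call these arms *medium*, those with higher frequency *heavy*, and those with lower frequency *light*.

*Heavy arms.* Apply Lemma 12 with $\eta=\eta_j$, and then Lemma 8 with the best offset. The total cost of the heavy arms is multiplied by at most $(1+3\delta)(1+2\delta)\le1+6\delta$. The resulting schedule has period $T:=(K+1)T_1$, which we take as the block length. Each block contains $T_1$ inserted steps, spaced $K+1$ apart.

*Medium arms.* Let $s_i\ge0$ be the largest integer with $2^{s_i}(K+1)<1/\alpha_i$. Then

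$$\sum_{i\text{ medium}}2^{-s_i}\le2(K+1)\sum_{i\text{ medium}}\alpha_i\le\tfrac12 .$$

Number the inserted steps consecutively. Taking the arms in order of increasing $s_i$, we can give them disjoint residue classes modulo $2^{s_i}$ among the odd-numbered inserted steps. Each medium arm is then observed at equal intervals, with frequency above $\alpha_i$. By Proposition 5, it costs at most $J_i$.

This completes the frame. Its period is at most $T/\eta_{j+1}\le(K+1)T_0(\eta_j)/\eta_{j+1}$. Let $\Lambda(\varepsilon)$ be the largest such bound over $m<2/\varepsilon$ and $j<4m(K+1)$.

*Light arms.* These are the free arms. Let $\lambda$ be their total frequency. Before the insertions, the heavy arms use at most $m-\lambda+\delta/4$ sensors per step on average. The even-numbered inserted steps are unused. Hence

$$M\ge KT_1(\lambda-\delta/4)+T_1/2=KT_1\lambda+T_1/4\ge KT_1\lambda+1.$$

A light arm has $T\alpha_i<\delta$. Let $\gamma_i$ be $KT_1\alpha_i$ rounded up to $\mathcal G$. Then (9) holds, and

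$$G_i<\frac T{\gamma_i}+2T\le\frac{1+3\delta}{\alpha_i}.$$

Now apply Lemma 8 to this arm's original schedule, with $K/3$ in place of $K$. Its frequency becomes $\alpha_i/(1+3\delta)<1/G_i$, and its cost is at most $(1+6\delta)J_i$. So Proposition 5 gives $f_i(1/G_i)\le(1+6\delta)J_i$.

Altogether, (10) is at most

$$(1+6\delta)(1+4\delta)\,\mathrm{OPT}(m)\le(1+14\delta)\,\mathrm{OPT}(m)\le(1+\varepsilon)\,\mathrm{OPT}(m).\qquad∎$$

## 6 Supermodularity of Information

We show that information is supermodular in the cumulative observation counts. The passage from this property to mechanical words follows the ideas of Aubry and Le Daeron (1983) and Hajek (1985).

Choose coordinates in which $\Sigma_Y$ is the identity matrix $\mathbf I$. Put

$$S:=\Sigma_X^{-1},\qquad\Gamma:=SA,\qquad U:=A^\top SA.$$

Condition V then says that

$$\lambda_{\max}(S)\le1+\lambda_{\min}(U),\qquad\lambda_{\max}(U)\le1+\lambda_{\min}(S).$$

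For a word $a$ of length $T$, let $F(a)$ be the mutual information conditional on $X_0$. The posterior precision $\Omega(a)$ of $X_1,\dots,X_T$ given $X_0$ is block tridiagonal. Its subdiagonal blocks are $-\Gamma$. Its diagonal blocks are $S+U+a_t\mathbf I$, with $U$ omitted at $t=T$. Thus

$$2F(a)=\log\det\Omega(a)-\log\det\Omega(0).$$

Forward and backward elimination use the maps

$$h(Y):=S-\Gamma(U+Y)^{-1}\Gamma^\top,\qquad g(Z):=U-\Gamma^\top(S+Z)^{-1}\Gamma .$$

Both are increasing in the positive-semidefinite order. For $Y\succ0$ we have $h(Y)=(AY^{-1}A^\top+\Sigma_X)^{-1}\succ0$, and for $Z\succeq0$ we have $0\preceq g(Z)\preceq U$. Define

$$Y_1=S+a_1\mathbf I,\quad Y_t=h(Y_{t-1})+a_t\mathbf I,\qquad Z_T=a_T\mathbf I,\quad Z_t=g(Z_{t+1})+a_t\mathbf I .$$

Eliminating from both ends towards a time $c<T$ gives

$$\det\Omega(a)=\prod_{t<c}\det(U+Y_t)\cdot\det\bigl(Y_c+g(Z_{c+1})\bigr)\cdot\prod_{t>c}\det(S+Z_t).\tag{11}$$

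**Lemma 13.** *Under Condition V, for $Y\succ0$ and $Z\succeq0$,*

$$h(Y+\mathbf I)\preceq h(Y)+\mathbf I,\qquad g(Z+\mathbf I)\preceq g(Z)+\mathbf I.$$

**Proof.** Put $Q:=U+Y$. Then $Q^{-1}-(Q+\mathbf I)^{-1}\preceq Q^{-1}/(1+\lambda_{\min}(U))$. Hence

$$h(Y+\mathbf I)-h(Y)\preceq\frac{\Gamma Q^{-1}\Gamma^\top}{1+\lambda_{\min}(U)}\preceq\frac S{1+\lambda_{\min}(U)}\preceq\mathbf I .$$

The proof for $g$ is symmetric. ∎

Let $\mathcal L$ be the set of integer vectors $(x_0,\dots,x_T)$ whose increments $a_t=x_t-x_{t-1}$ lie in $\{0,1\}$. It is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. We regard $F$ as a function on $\mathcal L$.

**Lemma 14.** *Under Condition V, $F(x\wedge x')+F(x\vee x')\ge F(x)+F(x')$ for all $x,x'\in\mathcal L$.*

**Proof.** Raising $x_s$ by one changes $a_sa_{s+1}$ from $01$ to $10$. At the ends, it removes the observation at time 1 if $s=0$, and adds one at time $T$ if $s=T$.

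Suppose coordinates $s<t$ can each be raised. Then $a_{s+1}=1$ and $a_t=0$, so $c:=s+1<t$. The first raise changes only actions up to time $c$. By Lemma 13, it decreases $Y_c$ by some $\Delta\succeq0$. The second changes only later actions, and it increases $g(Z_{c+1})$ by some $\Delta'\succeq0$.

Only the middle factor of (11) depends on both raises. For $Q:=Y_c+g(Z_{c+1})-u\Delta+u'\Delta'$ with $u,u'\in[0,1]$,

$$\frac{\partial^2}{\partial u\,\partial u'}\log\det Q=\operatorname{tr}(Q^{-1}\Delta Q^{-1}\Delta')\ge0 .$$

So the inequality holds on every unit square in $\mathcal L$.

Any two comparable vectors in $\mathcal L$ are joined by unit raises. Indeed, a maximal interval on which their difference is largest contains a coordinate of the smaller vector that can be raised. Take such chains from $x\wedge x'$ to $x$ and to $x'$. They raise disjoint sets of coordinates, so their pairwise maxima form a grid of unit squares. Summing over this grid proves the lemma. ∎

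**Proof of Theorem 3.** The function $F$ is non-negative, is $O(T)$, and does not decrease when a 0 is changed to a 1. It is also superadditive under concatenation. Indeed, it is the sum over observations of $\frac12\log\det(\mathbf I+P_t)$, where $P_t$ is the prediction covariance, and revealing the state at the junction only decreases the later $P_t$.

So for a word $w$ of length $\ell$, the information per step of its periodic repetition has a limit $\iota(w)\ge F(w)/\ell$, which is unchanged by shifts. Write $\iota_\rho$ for this limit when $w$ is a period of a mechanical word of rate $\rho$. If $X_0$ has covariance $V_0$, the chain rule gives

$$0\le I_T-F=\tfrac12\log\det(\mathbf I+V_0\,g(Z_1))\le\tfrac12\log\det(\mathbf I+V_0U).$$

So $F$ and $I_T$ give the same information rates.

Suppose $w$ has $\rho\ell$ ones. The counting function of its repetition is $\rho t+\xi(t)$, where $\xi$ has period $\ell$. For $\tau=1,\dots,\ell$, the vector

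$$x^\tau_t:=\lfloor\rho t+\xi(t+\tau)\rfloor,\qquad 0\le t\le T,$$

has as its increments the repetition of $w$ shifted by $\tau$.

Sort these $\ell$ vectors coordinatewise by repeatedly replacing a pair with its minimum and maximum. By Lemma 14, the sum of their values of $F$ does not decrease. The multiset $\{\xi(t+\tau)\}_\tau$ is the same for all $t$, say $\theta_1\le\dots\le\theta_\ell$. So the sorted vectors are $\lfloor\rho t+\theta_j\rfloor$, whose increments are mechanical words. Letting $T\to\infty$ gives

$$F(w)/\ell\le\iota(w)\le\iota_\rho.$$

Now take any word with length $\ell$ and $k$ ones. Repeat it to clear denominators, and then append zeros, or change zeros to ones, until its rate is $\rho$. This shows that $F(w)\le\iota_\rho\max(\ell,k/\rho)$.

For a random word of length $T$, apply this bound to a concatenation of its possible values, in proportions that approach their probabilities. Superadditivity gives

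$$\mathbb E\,F(a)\le\iota_\rho\max\Bigl(T,\ \frac1\rho\sum_{t\le T}\mathbb E\,a_t\Bigr).\tag{12}$$

This proves Claim 1.

For Claim 2, choose horizons along which every arm's expected frequency converges. The limits sum to at most $m$. Round them up to $\mathcal G$, apply Proposition 6, and use (12) along those horizons with the resulting rates $\rho_i$. ∎

## 7 Further Work

Our results concern long-run averages. It would be useful to have comparable guarantees for a fixed discount factor, where transients matter. Our schedules are also open-loop, and the proofs give no guarantee for Whittle's index policy itself.

The schedule of Theorem 1 is cheap to compute and to run, although its period may be exponential in $n$. In contrast, the exponent in the approximation scheme grows very rapidly as $\varepsilon\to0$, so that scheme is not practical as it stands.

For vector series, we treated information rather than mean-squared error, and sensors that measure the whole state. Proposition 6 does not depend on the dynamics. So any further class of arms for which the conclusion of Proposition 5 holds will inherit the one-sensor guarantee.

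## Appendix A: Proof of Claim 2 of Theorem 2

Take $m+2$ arms with $A=1$, $b_0=0$ and $b_1=864m$. Assign them numbers $K_i$, of which $m-1$ equal 1 and the others are 2, 3 and 6. Then $\sum_i1/K_i=m$. Put

$$w_i:=\frac2{K_i^2},\qquad R_0:=\sum_i\frac{K_i+1}{K_i^2}=2(m-1)+\frac{25}{18}.$$

Observing arm $i$ every $K_i$ steps satisfies (1). The prediction variance $j$ steps after an observation is at most $j+1/b_1$, and $\sum_iw_i<2m$. Hence

$$\mathrm{REL}(m)\le R_0+\tfrac1{432}\le2m.$$

Now take any $m$-sensor schedule. For each arm, cut $\{1,\dots,T\}$ after every observation. This makes at most $mT+n$ intervals in total. An interval of length $g$ costs at least

$$\frac{g(g+1)}{K_i^2}=\frac{(g-K_i)^2}{K_i^2}+\frac{2K_i+1}{K_i^2}\,g-1 .$$

So the total cost is at least $R_0T-n$ plus the sum of the penalties $(g-K_i)^2/K_i^2$.

Call an interval *irregular* if $K_i\le3$ and $g\ne K_i$. Its penalty is at least $g/36$. Any six consecutive steps before time $T$ meet an irregular interval. Otherwise, the arms with $K_i=2$ and $K_i=3$ would be observed together at one of those steps, along with the $m-1$ arms having $K_i=1$, which needs $m+1$ sensors.

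The penalties therefore sum to at least $\lfloor(T-1)/6\rfloor/36$. This holds for every realisation of a policy, so

$$\mathrm{OPT}(m)\ge R_0+\tfrac1{216}\ge\mathrm{REL}(m)+\tfrac1{432}\ge\Bigl(1+\frac1{864m}\Bigr)\mathrm{REL}(m).\qquad∎$$

## References

E. Altman, B. Gaujal and A. Hordijk. Balanced sequences and optimal routing. *Journal of the ACM*, 47, 2000.

S. Aubry and P. Y. Le Daeron. The discrete Frenkel–Kontorova model and its extensions I. *Physica D*, 8, 1983.

A. Bar-Noy, R. Bhatia, J. Naor and B. Schieber. Minimizing service and operation costs of periodic scheduling. *Mathematics of Operations Research*, 27, 2002.

A. Bar-Noy and R. E. Ladner. Windows scheduling problems for broadcast systems. *SIAM Journal on Computing*, 32, 2003.

C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. *Journal of Machine Learning Research*, 20, 2019. arXiv:1703.10010.

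R. Graham and K. O'Bryant. A discrete Fourier kernel and Fraenkel's tiling conjecture. *Acta Arithmetica*, 118, 2005.

B. Hajek. Extremal splittings of point processes. *Mathematics of Operations Research*, 10, 1985.

A. Kawamura. Proof of the density threshold conjecture for pinwheel scheduling. *STOC*, 2024. arXiv:2606.27104.

C. Kenyon, N. Schabanel and N. Young. Polynomial-time approximation scheme for data broadcast. *STOC*, 2000.

R. Kleinberg and A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.

J. Le Ny, E. Feron and M. A. Dahleh. Scheduling continuous-time Kalman filters. *IEEE Transactions on Automatic Control*, 56, 2011.

J. Niño-Mora. Threshold-indexability of restless bandits with real interval state spaces: a performance-metric verification framework and long-run average analysis. arXiv:2607.22557, 2026.

I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Annals of Applied Probability*, 26, 2016.

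R. R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 27, 1990.

P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A, 1988.

X. Zhang, Y. Hong and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072, 2025.
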